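\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\thit}{t_{\mathrm{hit}}}

\title{Finite-Time Analysis of Asynchronous Q-learning without Ergodicity:\\ Error Bounds from Visit Counts Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time guarantees for Q-learning on one trajectory are usually stated through the stationary distribution of the behavior chain and its mixing or hitting time. This paper shows that none of these quantities is needed. Let $H=1/(1-\gamma)$, and use the diminishing step-size $\theta/(\theta+n)$, where $n$ counts the earlier visits to the current state-action pair and $\theta$ is of order $H\log(e|\cS||\cA|)$. For every fixed behavior policy, ergodic or not, we prove that with high probability every iterate has sup-norm error $\tilde{\mathcal O}(H^2/\sqrt N)$, where $N$ is the smallest visit count observed so far. The bound is explicit and can be computed from the data. For irreducible chains it gives expected error $\mathcal O(H^2\log(e|\cS||\cA|H)/\sqrt{d_{\min}k})$ plus lower-order terms, where $d_{\min}$ is the smallest stationary probability. It also gives the best known sample complexity for standard Q-learning with smaller logarithmic factors in the leading term, from any bounded initialization and without tuning. The proof uses a comparison system driven by the visit counts, together with a Martin kernel of the behavior chain that serves as a Lyapunov function for all policies at once.
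\end{abstract}

\section{Introduction}

Many successful reinforcement learning methods, including deep Q-networks~\cite{mnih}, descend from Q-learning~\cite{watkins}. The tabular algorithm has long been known to converge~\cite{tsitsiklis,jaakkola}, and current work asks how accurate it is after $k$ transitions of a single trajectory.

Write $H=1/(1-\gamma)$ for the effective horizon, $\cX=\cS\times\cA$ for the set of state-action pairs, and $d_{\min},d_{\max}$ for the extreme stationary probabilities of the behavior chain. Lim and Lee~\cite[Theorem~7.3]{limlee} studied a diminishing step-size $\alpha_k=\theta/(k+k_0)$ that does not involve the mixing time $\tau^{\rm mix}$. By means of comparison systems they bounded $\E\|Q_k-Q^*\|_\infty$ by a quantity whose leading term has order
\begin{equation}\label{eq:LL}
\frac{|\cX|^{33/8}d_{\max}H^4}{d_{\min}^3}\sqrt{\frac{\tau^{\rm mix}(\alpha_k)}{k}} .
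\end{equation}
This is a $\sqrt{\log k/k}$ rate, and they asked for a sharper sample complexity with a step-size that is free of the mixing time. The best result we know is due to Peng~\cite{pengQ}: with a constant step-size, $\tilde{\mathcal O}(H^4/(d_{\min}\varepsilon^2)+\thit)$ transitions suffice for accuracy $\varepsilon$, where $\thit$ is the largest expected hitting time. Three limitations remain.
\begin{enumerate}
\item Both results depend on worst-case parameters of the behavior chain. They are empty for reducible chains, and a learner who does not know these parameters cannot evaluate them.
\item The step-size of~\cite{limlee} is computed from the unknown model. That of~\cite{pengQ} is set for one terminal time, from a target accuracy or from a pilot run.
\item The result of~\cite{pengQ} starts the iteration below $Q^*$, so that the initial error propagates under a single policy. An initial overestimate propagates under a switching system instead.
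\end{enumerate}
This paper removes all three. The update rule is the standard one, with the step-size indexed by the number $N_k(x)$ of visits to the pair $x$ before time $k$.

\paragraph{Contributions}
\begin{enumerate}[1)]
\item Take $\alpha_k=\theta/(\theta+N_k(s_k,a_k))$ with $\theta=\lceil 3500H\log(e|\cX|)\rceil$. For every finite MDP and every fixed behavior policy, Theorem~\ref{thm:main} shows that with probability $1-\delta$,
\[
\|Q_k-Q^*\|_\infty\le\tilde{\mathcal O}\left(\frac{H^2}{\sqrt{1+\min_xN_k(x)}}\right)\qquad\text{for all }k\ge0 .
\]
The hidden factors contain no parameter of the chain, and they depend on $k$ only through $\log\log k$. An entrywise version replaces the smallest count by a discounted harmonic mean of counts. It remains informative when some pairs have never been visited.

\item For irreducible chains, Theorem~\ref{thm:ergodic} replaces~\eqref{eq:LL} by
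\[
\frac{H^2\log(e|\cX|H)}{\sqrt{d_{\min}k}} .
\]
The factor $\sqrt{\log k}$, the mixing time and the explicit power of $|\cX|$ disappear. The same theorem gives sample complexity $\tilde{\mathcal O}(H^4/(d_{\min}\varepsilon^2)+\thit)$ for all later iterates simultaneously, from any $Q_0$ with $\|Q_0\|_\infty\le H$. Its leading term has no logarithm of $1/\varepsilon$, $1/d_{\min}$ or $\thit$.

\item Proposition~\ref{prop:limits} shows that the bound in 1) fails if the behavior policy may change over time, if the step-size is $\theta/(k+k_0)$, or if $\theta\le\frac1{24}\log(|\cS|-1)$.
\end{enumerate}

\paragraph{Related Works}
\begin{enumerate}
\item Diminishing step-sizes: Early rates appear in~\cite{szepesvari,evendar}. The bounds of~\cite{qu,chen} multiply the statistical error by a mixing factor, and hitting times enter the constants of the time-uniform bounds in~\cite{chandak}. For policy evaluation, \cite{pengTD} obtains a time-uniform bound with an additive hitting time. Step-sizes of the form used here were popularized by~\cite{jin} for optimistic exploration. Visit-count steps are analyzed for Q-learning with frozen targets in~\cite{wille}, under a uniform reachability condition.

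\item Constant step-sizes: The sample complexity $\tilde{\mathcal O}(H^5/(d_{\min}\varepsilon^2)+Ht_{\rm mix}/d_{\min})$ was proved in~\cite{liasync}. The power $H^5$ was lowered to $H^4$ in~\cite{litight}, and the second term was lowered to a hitting time in~\cite{pengQ}.

\item Control system approach: Upper and lower comparison systems for Q-learning were developed in~\cite{leehe,leehuhe,limlee,leesign}, and a related sandwich argument appears in~\cite{wainwright}. The closest argument to our Section~\ref{sec:original} is in~\cite{pengQ}. It traps the iterates between fixed Bellman envelopes by induction on the visit clock, and it extends the total variance bound of~\cite{azar} to all policies. Bellman recursions with count-based bonuses are a standard way to certify model-based estimates; see, e.g., \cite{kaufmann}. The new step here is Section~\ref{sec:comparison}, which shows that such a count-based envelope varies slowly on the visit clock of every pair, for every Markov chain.
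\end{enumerate}

The remaining sections proceed in this order.
\begin{enumerate}
\item Section~\ref{sec:prelim} fixes the model and the step-size, and Section~\ref{sec:control} derives the error dynamics.
\item Section~\ref{sec:comparison} constructs and analyzes the comparison system.
\item Section~\ref{sec:original} proves the main theorem.
\item Section~\ref{sec:ergodic} treats irreducible chains and compares the results with earlier ones.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Inequalities, products and powers of vectors are entrywise, and logarithms are natural unless a base is shown. For a measure $\nu$ and a function $f$ we write $\nu f=\sum_y\nu(y)f(y)$. The letter $C$ denotes universal constants, and $\tilde{\mathcal O}$ hides logarithmic factors. We put
\[
H=\frac1{1-\gamma},\qquad \bar\gamma=\frac{1+\gamma}2=1-\frac1{2H},\qquad \kappa=\log(e|\cX|).
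\]
Note that $\gamma\le\bar\gamma^2$. We use Ville's inequality: a nonnegative supermartingale with initial mean at most $c$ ever exceeds $c/\delta$ with probability at most $\delta$. Numerical constants have not been optimized.

\subsection{Markov decision process}
The MDP has finite state and action sets $\cS$ and $\cA$, transition probabilities $P(s'|x)$ for $x\in\cX$, rewards $r(x,s')$, and discount factor $\gamma\in(0,1)$. For $Q\in\mathbb R^{\cX}$ let $V_Q(s)=\max_aQ(s,a)$, and for $V\in\mathbb R^{\cS}$ let $(PV)(x)=\sum_{s'}P(s'|x)V(s')$. A deterministic policy $\pi$ defines the stochastic matrices
\[
(P^\pi Q)(x)=\sum_{s'}P(s'|x)Q(s',\pi(s')),\qquad \Omega^\pi=(1-\bar\gamma)(I-\bar\gamma P^\pi)^{-1}.
\]
Let $Q^*$ be the optimal Q-function and $V^*=V_{Q^*}$. By the Bellman equation, $r(x,s')+\gamma V^*(s')$ has mean $Q^*(x)$ when $s'\sim P(\cdot|x)$. Its variance is denoted by $\sigma^2(x)$.

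\begin{assumption}\label{as:bounded}
The rewards satisfy $|r(x,s')|\le1$, and the initial table is deterministic with $\|Q_0\|_\infty\le H$.
\end{assumption}

This assumption is in force throughout. The next lemma is a variant of the variance bound in~\cite{pengQ}.

\begin{lemma}\label{lem:variance}
For every deterministic policy $\pi$ we have $\Omega^\pi\sigma^2\le4H$.
\end{lemma}
See Appendix~\ref{app:variance} for the proof.

\subsection{Revisit Q-learning}
Fix any stochastic behavior policy $\beta$ and any law for $s_0$. The trajectory is generated by $a_k\sim\beta(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|x_k)$, where $x_k=(s_k,a_k)$. Let $\cF_k$ be the $\sigma$-field generated by $x_0,\dots,x_k$, and put
\[
N_k(x)=|\{j<k:x_j=x\}|,\qquad N_k^+(x)=N_k(x)+1 .
\]
At time $k$ only the entry $x_k$ changes:
\begin{equation}\label{eq:update}
Q_{k+1}(x_k)=(1-\alpha_k)Q_k(x_k)+\alpha_k\{r(x_k,s_{k+1})+\gamma V_{Q_k}(s_{k+1})\}.
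\end{equation}
Since $1+\gamma H=H$, steps in $[0,1]$ preserve $\|Q_k\|_\infty\le H$. Hence $\|Q_k-Q^*\|_\infty\le2H$ at all times.

\subsection{Choice of step-size}
We use
\begin{equation}\label{eq:step}
\alpha_k=\frac{\theta}{\theta+N_k(x_k)},\qquad\text{where $\theta$ is an integer with }\theta\ge3500H\kappa .
\end{equation}
Number the visits to a pair by $0,1,2,\dots$. Visit $i$ has step $\hat\alpha_i=\theta/(\theta+i)$, and after visit $n\ge i$ its target has weight
\[
w_{n,i}=\hat\alpha_i\prod_{l=i+1}^n(1-\hat\alpha_l).
\]
We group the visits into blocks $I_p=\{n_p,\dots,n_{p+1}-1\}$, where $n_0=0$ and $n_{p+1}=n_p+1+\lfloor n_p/\theta\rfloor$.

\begin{lemma}\label{lem:weights}
Let $n\in I_p$ and $\bar n=n_{p+1}-1$.
\begin{enumerate}[1)]
\item $\sum_{i=0}^nw_{n,i}=1$ and $0\le w_{n,i}\le\hat\alpha_n$.
\item $2^{1/\theta}(n_p+1)\le n_{p+1}+1\le2(n_p+1)$.
\item $\sum_{i<n_{p-j}}w_{n,i}\le2^{-j}$ for $0\le j\le p$.
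\item There is $c_n\in[1,e]$ such that $w_{n,i}=c_nw_{\bar n,i}$ for all $i\le n$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:weights} for the proof.

\section{Control system approach}\label{sec:control}

The lemmas and propositions of Sections~\ref{sec:control}--\ref{sec:original} are proved under the temporary condition
\begin{equation}\label{eq:positive}
P(s'|x)>0\quad\text{and}\quad\beta(a|s)>0\qquad\text{for all }x,s',s,a.
\end{equation}
No estimate depends on the size of these probabilities, and the proof of Theorem~\ref{thm:main} removes the condition by a limit.

Fix $x\in\cX$ and let $t_0<t_1<\cdots$ be the times of its visits, which are finite under~\eqref{eq:positive}. Then $N_{t_n}(x)=n$, and $N_k(x)=n+1$ for $t_n<k\le t_{n+1}$. For such $k$, unrolling~\eqref{eq:update} gives
\begin{equation}\label{eq:error}
Q_k(x)-Q^*(x)=\sum_{i=0}^nw_{n,i}\xi_i+\gamma\sum_{i=0}^nw_{n,i}\,(V_{Q_{t_i}}-V^*)(s_{t_i+1}),
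\end{equation}
where $\xi_i=r(x,s_{t_i+1})+\gamma V^*(s_{t_i+1})-Q^*(x)$. Given $\cF_{t_i}$, the noise $\xi_i$ has mean zero and variance $\sigma^2(x)$, and $|\xi_i|\le2H$.

Equation~\eqref{eq:error} is a switching system with random delays. The maximum selects the mode, and the entry $x$ reads the other entries at the past times $t_i$. Without ergodicity the delays $k-t_i$ cannot be bounded. In particular, $x$ might have received all of its updates while its successors were still inaccurate. Section~\ref{sec:comparison} deals with this difficulty. Here we record two bounds on the noise.

\begin{lemma}\label{lem:martingale}
Let $\eta_i$ be $\cF_{t_{i+1}}$-measurable with $\E[e^{\lambda\eta_i}|\cF_{t_i}]\le1$ for all $i$, where $\lambda>0$. For each $p\ge0$ and $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_{i=0}^nw_{n,i}\eta_i\le\frac{3\theta u}{\lambda(n_{p+1}+1)}\le\frac{3\theta u}{\lambda(n+2)}\qquad\text{for all }n\in I_p .
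\]
\end{lemma}

Fix $\delta\in(0,1)$ and a real number $m\ge1$. Neither is used by the algorithm; $m$ selects the count at which the bounds are tightest. For $v\ge1$ define
\begin{equation}\label{eq:ell}
\ell(v)=\log\frac{16|\cX|\theta\,(2+|\log(v/m)|)^2}{\delta}.
\end{equation}
As a function of $\log v$, $\ell$ is $1$-Lipschitz and at least $1$. Therefore $\ell(v)/v$ is nonincreasing and $v\ell(v)$ is nondecreasing.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, for all $x\in\cX$ and $n\ge0$, and with $v=n+2$,
\[
\Big|\sum_{i=0}^nw_{n,i}\xi_i\Big|\le4\sigma(x)\sqrt{\frac{\theta\ell(v)}v}+\frac{12H\theta\ell(v)}v .
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:noise}.

\section{Analysis of comparison system}\label{sec:comparison}

\subsection{Construction of comparison system}
Fix an integer $J\ge3$ with $m\le2^J$, and put
\[
L=\log\frac{16|\cX|^2\theta J^3}{\delta},\qquad B=100\,\theta L^2 .
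\]
Then $L\ge\max\{3,\kappa\}$. Also $\ell(v)\le L$ for $1\le v\le2^J$, because $(2+J\log2)^2\le J^3$. For $v\ge1$ define
\begin{equation}\label{eq:g}
g(x,v)=\min\left\{1,\ \frac{6\sigma(x)}H\sqrt{\frac{\theta\ell(v)}v}+\frac{B\log(6|\cS|v)}v\right\},\qquad g_k(x)=g(x,N_k^+(x)).
\end{equation}
We have $g(x,v)\ge\min\{1,B/v\}$, so $g(x,v)=1$ for $v\le B$. By the monotonicity properties of $\ell$,
\begin{equation}\label{eq:gmono}
g(x,v)\text{ is nonincreasing in }v,\qquad \max\{v,B\}\,g(x,v)\text{ is nondecreasing in }v .
\end{equation}
The state $U_k\in[0,1]^{\cX}$ of the comparison system is the solution of
\begin{equation}\label{eq:U}
U_k=g_k+(1-g_k)\,\bar\gamma PV_{U_k}.
\end{equation}
The right side is a monotone $\bar\gamma$-contraction of $[0,1]^{\cX}$, and it is nondecreasing in $g_k$. Hence $U_k$ is well defined and $\cF_k$-measurable, and $g_k\le U_k$ and $U_{k+1}\le U_k$.

Our aim is to show that $U_k(x)$ loses at most a fraction $1/(6H)$ of its value during one block of visits to $x$, however long that block lasts. We cut the trajectory into excursions from $x$ for this purpose.

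\subsection{A Lyapunov function common to all policies}
Fix $x\in\cX$ and an integer $n\ge1$. Let $\PP_z$ be the law of the behavior chain started from the state $z$, and let $\PP_{\ex}=\sum_zP(z|x)\PP_z$. Put
\[
\tau=\min\{t\ge0:x_t=x\},\qquad K(y)=|\{0\le t\le\tau:x_t=y\}| .
\]
By the strong Markov property, the excursions $(x_{t_i+1},\dots,x_{t_{i+1}})$, $i\ge0$, are independent copies of $(x_0,\dots,x_\tau)$ under $\PP_{\ex}$. Define
\[
\bar K(y)=\E_{\ex}K(y),\quad q(y)=\PP_{\ex}(K(y)\ge1),\quad q_z(y)=\PP_z(K(y)\ge1),\quad W(y)=\frac{K(y)}{\bar K(y)} .
\]
Given $K(y)\ge1$, the law of $K(y)$ is geometric and does not depend on the starting state. Consequently
\begin{equation}\label{eq:W}
\E_zW(y)=\frac{q_z(y)}{q(y)},\qquad \E_{\ex}W(y)^2\le\frac2{q(y)} .
\end{equation}
Our Lyapunov functions, one for each $z\in\cS$, are
\begin{equation}\label{eq:f}
f_z(y)=\frac{\E_zK(y)}{\E_zK(y)+n\bar K(y)}=\frac{q_z(y)}{q_z(y)+nq(y)}\in[0,1].
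\end{equation}
Thus $f_z(y)$ compares the visits to $y$ along one path from $z$ to $x$ with those along $n$ excursions. Note that $f_z(x)=1/(n+1)$.

The \emph{killed chain} is the behavior chain terminated, independently after each visit to $x$, with probability $1/(n+1)$. Let $M(y)\ge1$ be its expected number of visits to $y$ when it starts at the pair $y$. We need the following inequality for Green functions.

\begin{lemma}\label{lem:entropy}
Let $\Lambda$ be a substochastic matrix on $\cS$ for which $R=\sum_{t\ge0}\Lambda^t$ is finite. Let $\mu$ be a positive probability row vector and $\rho=\mu R$. Then for every $z\in\cS$,
\[
\sum_sR(z,s)\frac{\mu(s)}{\rho(s)}\le1+\log\frac1{\mu(z)} .
\]
\end{lemma}
See Appendix~\ref{app:entropy} for the proof.

\begin{lemma}[Drift under arbitrary switching]\label{lem:drift}
For all $z\in\cS$, $y\in\cX$ and deterministic policies $\pi$,
\[
(P^\pi f_z)(y)\le f_z(y)+\frac{4\log(6|\cS|M(y))}{M(y)} .
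\]
\end{lemma}

\begin{proof}
Put $c_x=n/(n+1)$ and $c_y=1$ for $y\ne x$, so that always $c_y\ge1/2$. For a subprobability measure $\mu$ on $\cS$, let $G(\mu,y)$ and $G(\mu,s)$ be the expected numbers of visits to the pair $y$ and to the state $s$ by the killed chain started from $\mu$. Let $\mu_0=c_xP(\cdot|x)$. After its first visit to $x$, the killed chain makes $\sum_{j\ge1}c_x^j=n$ excursions on average. Hence $G(\mu_0,y)=n\bar K(y)$ and $G(z,y)=\E_zK(y)+n\bar K(y)$. In other words, $1-f_z$ is the Martin kernel
\[
1-f_z(y)=\frac{G(\mu_0,y)}{G(z,y)} .
\]
Since $G(\mu,(s,a))=\beta(a|s)G(\mu,s)$, the value $f_z(s,a)=1-G(\mu_0,s)/G(z,s)$ does not depend on $a$. We denote it by $f_z(s)$. It follows that $(P^\pi f_z)(y)=\sum_sP(s|y)f_z(s)$ for every $\pi$.

Fix $y$ and write $M=M(y)$. Let $\phi(s)>0$ be the probability that the killed chain started from $s$ visits $y$. Let $\Lambda$ be the state transition matrix of the killed chain when it is also terminated after its first visit to $y$. Put $R=\sum_t\Lambda^t$ and $\rho=P(\cdot|y)R$. Splitting a path at its visits to $y$ gives
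\[
G(\mu,s)=(\mu R)(s)+G(\mu,y)\,c_y\rho(s),\qquad G(z,y)=\phi(z)M,\qquad \frac1M=1-c_y\sum_sP(s|y)\phi(s).
\]
With $\eta(s)=R(z,s)/(c_yM\phi(z)\rho(s))$, the first two identities yield
\begin{equation}\label{eq:pointwise}
1-f_z(s)\ge\frac{G(\mu_0,y)c_y\rho(s)}{R(z,s)+G(z,y)c_y\rho(s)}=\frac{1-f_z(y)}{1+\eta(s)}\ge1-f_z(y)-\eta(s).
\end{equation}

Let $\cS_0=\{s:\phi(s)\ge1/2\text{ and }P(s|y)\ge1/(|\cS|M)\}$. The third identity gives $\sum_sP(s|y)(1-\phi(s))\le1/M$. Therefore $P(\cS\setminus\cS_0|y)\le2/M+1/M$.

Let $h$ be the probability that the chain with matrix $\Lambda$, started from $z$, visits $\cS_0$. By the strong Markov property at the entrance time, $\phi(z)\ge h/2$. The same property, and Lemma~\ref{lem:entropy} with $\mu=P(\cdot|y)$ applied at the entrance state, give
\[
\sum_{s\in\cS_0}R(z,s)\frac{P(s|y)}{\rho(s)}\le h\,(1+\log(|\cS|M))\le2\phi(z)(1+\log(|\cS|M)).
\]
Thus $\sum_{s\in\cS_0}P(s|y)\eta(s)\le4(1+\log(|\cS|M))/M$. Using~\eqref{eq:pointwise} on $\cS_0$ and $f_z\le1$ elsewhere, we get
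\[
\sum_sP(s|y)f_z(s)\le f_z(y)+\frac{7+4\log(|\cS|M)}M .
\]
The claim follows from $7\le4\log6$.
\end{proof}

\subsection{Visit counts after $n$ excursions}
We keep $x$ and $n$ fixed. The next two lemmas connect the deterministic quantities $M$ and $f_z$ with the counts observed at time $t_n$.

\begin{lemma}\label{lem:upper}
With probability at least $1-|\cX|e^{-L}$, we have $N^+_{t_n}(y)\le2LM(y)$ for all $y\in\cX$.
\end{lemma}

\begin{proof}
Write $M=M(y)$. From any start, the killed chain visits $y$ more than $j$ times with probability at most $(1-1/M)^j$, for each integer $j\ge1$. It is still alive at time $t_n$ with probability $(n/(n+1))^n\ge1/e$, independently of the trajectory. Hence
\[
\PP\big(N_{t_n}(y)>(L+2)M\big)\le e\,(1-1/M)^{\lfloor(L+2)M\rfloor}\le e^{-L}.
\]
Since $(L+2)M+1\le2LM$, a union bound finishes the proof.
\end{proof}

Call a pair $y$ \emph{remote} if $nq(y)\le128\kappa$. If $y$ is not remote, then $q_z(y)\le1\le nq(y)$, so \eqref{eq:W} and~\eqref{eq:f} give
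\begin{equation}\label{eq:near}
\E_zW(y)\le2nf_z(y).
\end{equation}
Call $y$ \emph{lagging} if it is not remote and $\max\{N^+_{t_n}(y),B\}<n\bar K(y)/2$. Let $\cL$ be the set of lagging pairs, which is $\cF_{t_n}$-measurable. At high confidence levels $\cL$ need not be empty, but it is small when measured by the functions $f_z$. This is what allows $\theta$ to be independent of $\delta$. The proof combines Maurey's sampling argument with a second-moment computation of the kind used in~\cite{bpp}.

\begin{lemma}\label{lem:lag}
With probability at least $1-e^{-L}$, every nonnegative measure $\nu$ on $\cX$ satisfies
\[
\nu(\cL)\le256L\max_z\nu f_z .
\]
\end{lemma}

\begin{proof}
Let $h=\lceil L/\kappa\rceil$, so that $L\le h\kappa\le2L$. For $\mathbf y\in\cX^h$ put $W_{\mathbf y}=\frac1h\sum_{l=1}^hW(y_l)$. This variable is nonnegative and has mean $1$ under $\PP_{\ex}$. By Chernoff's bound and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, its sum over $n$ independent excursions is at most $n/2$ with probability at most $\exp(-n/(8\E_{\ex}W_{\mathbf y}^2))$.

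The count $N_{t_n}(y)$ is at least the sum of $K(y)$ over the first $n$ excursions. So if all entries of $\mathbf y$ are lagging, the sum of $W_{\mathbf y}$ over these excursions is below $n/2$. There are at most $e^{h\kappa}$ tuples. Therefore, outside an event of probability $e^{h\kappa}e^{-2h\kappa}\le e^{-L}$,
\begin{equation}\label{eq:tuple}
\E_{\ex}W_{\mathbf y}^2>\frac n{16h\kappa}\qquad\text{for every }\mathbf y\in\cL^h .
\end{equation}

Fix a set $\cL$ satisfying~\eqref{eq:tuple}. By restriction and scaling, it suffices to treat a probability measure $\nu$ on $\cL$. Put $Y=\sum_y\nu(y)W(y)=\sum_{t\le\tau}\nu(x_t)/\bar K(x_t)$, so that $\E_{\ex}Y=1$. Expanding the square over pairs of times and using the Markov property,
\[
\E_{\ex}Y^2\le\sum_y\frac{\nu(y)^2}{\bar K(y)}+2\max_z\E_zY\le\frac n{2B}+4n\max_z\nu f_z .
\]
The last step uses $\bar K(y)>2B/n$ on $\cL$, and~\eqref{eq:near}. Now average~\eqref{eq:tuple} over $\mathbf y\sim\nu^{\otimes h}$. By~\eqref{eq:W},
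\[
\frac n{16h\kappa}\le\frac1h\sum_y\frac{2\nu(y)}{q(y)}+\E_{\ex}Y^2\le\frac n{64h\kappa}+\frac n{2B}+4n\max_z\nu f_z .
\]
Since $2B\ge128L\ge64h\kappa$, we obtain $\max_z\nu f_z\ge1/(128h\kappa)\ge1/(256L)$.
\end{proof}

\subsection{Proof of slow variation of comparison system}
We use the following classical estimate, a form of Khas'minskii's lemma~\cite{khasminskii}. A proof is included in Appendix~\ref{app:kac}.

\begin{lemma}\label{lem:kac}
Let $(Z_t)_{t\ge0}$ be nonnegative and adapted, and let $Z=\sum_tZ_t$. If $b>0$ and $\E[\sum_{j\ge t}Z_j|\cF_t]\le b$ for all $t$, then $\E e^{Z/(2b)}\le1+\E Z/b$.
\end{lemma}

\begin{proposition}[Slow variation]\label{prop:slow}
For each $x\in\cX$ and $p\ge0$, with probability at least $1-(|\cX|+2)e^{-L}$,
\[
U_{t_{n_{p+1}}}(x)\ge\Big(1-\frac1{6H}\Big)U_{t_{n_p}}(x).
\]
\end{proposition}

\begin{proof}
If $n_{p+1}+1\le B$, both values of $U$ equal $1$. Otherwise $n:=n_p$ satisfies $n+1>B/2$ by Lemma~\ref{lem:weights}. In particular $n\ge\theta$ and $|I_p|\le2n/\theta$. Write $N,g,U$ for the quantities at time $t_n$, and $N',g',U'$ for those at time $t_{n_{p+1}}$. We condition on $\cF_{t_n}$ and assume that the conclusions of Lemmas~\ref{lem:upper} and~\ref{lem:lag} hold.

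\emph{Step 1: freezing the mode.} Let $\pi$ be greedy for $U$, and let $A=\bar\gamma\,\mathrm{diag}(1-g)P^\pi$. Then $U=(I-A)^{-1}g$. Define
\[
\nu(y)=(I-A)^{-1}(x,y)\,g(y),\qquad \chi(y)=\min\left\{1,\frac{N'(y)-N(y)}{\max\{N^+(y),B\}}\right\}.
\]
The measure $\nu$ has total mass $U(x)$. By~\eqref{eq:gmono}, $g(1-\chi)\le g'\le g$. Hence $U'\ge g(1-\chi)+AU'$. Since $(I-A)^{-1}$ is nonnegative,
\begin{equation}\label{eq:loss}
U'(x)\ge U(x)-\nu\chi .
\end{equation}

\emph{Step 2: the Lyapunov bound.} The function $v\mapsto\log(6|\cS|v)/v$ decreases on $[1,\infty)$, and $M(y)\ge\max\{1,N^+(y)/(2L)\}$. Lemma~\ref{lem:drift} therefore gives
\[
(P^\pi f_z)(y)\le f_z(y)+\frac{8L\log(6|\cS|N^+(y))}{N^+(y)} .
\]
If $g(y)<1$, the last term is at most $8Lg(y)/B$. If $g(y)=1$, row $y$ of $A$ vanishes. In both cases $Af_z\le(1-g)f_z+8Lg/B$, that is, $gf_z\le(I-A)f_z+8Lg/B$. Multiplying by row $x$ of $(I-A)^{-1}$ gives
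\begin{equation}\label{eq:nuf}
\nu f_z\le\frac1{n+1}+\frac{8L}BU(x)\le\frac{9L}BU(x)\qquad\text{for all }z\in\cS .
\end{equation}
The second inequality uses $U(x)\ge g(x)\ge B/(2(n+1))$.

\emph{Step 3: one new excursion.} For an excursion with counts $K$, put
\[
\zeta(y)=\min\left\{1,\frac{K(y)}{\max\{N^+(y),B\}}\right\},\qquad Z=\sum_{y\notin\cL}\nu(y)\zeta(y).
\]
For remote $y$ we use $\zeta(y)\le\mathbf 1\{K(y)\ge1\}$ and $q_z(y)\le(1+128\kappa)f_z(y)$. For the other $y\notin\cL$ we use $\zeta(y)\le2W(y)/n$ and~\eqref{eq:near}. This gives
\[
\E_{\ex}Z\le\frac{128\kappa}nU(x),\qquad \E_zZ\le129\kappa\,\nu f_z .
\]
Reveal the excursion one pair at a time, and let $Z_t$ be the increase of $Z$ caused by $x_t$. Then $Z_t\le U(x)/B$. Because $u\mapsto\min\{1,u\}$ is subadditive, the later increases sum to at most the value of $Z$ on the rest of the path. The conditional mean of that value is at most $\max_z\E_zZ$. By~\eqref{eq:nuf}, Lemma~\ref{lem:kac} applies with
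\[
b=\frac{1162\,\kappa L}{B}\,U(x).
\]

\emph{Step 4: the whole block.} The vector $N'-N$ is the sum of the counts of the next $|I_p|$ excursions, which are independent of $\cF_{t_n}$. Let $Z^{(i)}$ be the corresponding copies of $Z$. Then $\nu\chi\le\nu(\cL)+\sum_iZ^{(i)}$. By Lemma~\ref{lem:kac} and Markov's inequality, $\sum_iZ^{(i)}\le2|I_p|\E_{\ex}Z+2bL$ with conditional probability at least $1-e^{-L}$. On this event, Lemma~\ref{lem:lag} and~\eqref{eq:nuf} give
\[
\frac{\nu\chi}{U(x)}\le\frac{2304L^2}B+\frac{512\kappa}\theta+\frac{2324\kappa L^2}B\le\frac{559\kappa}\theta\le\frac1{6H}.
\]
The proposition now follows from~\eqref{eq:loss}.
\end{proof}

\section{Original system}\label{sec:original}

We now trap $Q_k$ between $Q^*\pm4H\Phi(U_k)$, where
\[
\Phi(u)=2u-u^2/2,\qquad 0\le u\le1 .
\]
This function is concave, with $\Phi(0)=0$ and $1\le\Phi'\le2$. Its curvature absorbs the noise that comes from sampling the next state.

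\begin{proposition}\label{prop:compare}
Outside an event of probability at most $\delta/(4J^2)$, the conclusion of Lemma~\ref{lem:noise} implies
\[
|Q_k-Q^*|\le4H\Phi(U_k)\qquad\text{for all }k<2^J .
\]
\end{proposition}

\begin{proof}
For a pair $x$ put
\[
Y_i=V_{U_{t_i}}(s_{t_i+1}),\qquad \mu_i=\E[Y_i|\cF_{t_i}]=(PV_{U_{t_i}})(x),\qquad \eta_i=\Phi(Y_i)-\Phi(\mu_i).
\]
The variable $h_i=\Phi'(\mu_i)(Y_i-\mu_i)/8$ has conditional mean zero, and $|h_i|\le1/4$. Moreover $\eta_i/8=h_i-(Y_i-\mu_i)^2/16\le h_i-h_i^2$. Since $e^{h-h^2}\le1+h$ for $h\ge-1/2$, we get $\E[e^{\eta_i/8}|\cF_{t_i}]\le1$. By Lemma~\ref{lem:martingale}, for each $p$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mult}
\sum_{i=0}^nw_{n,i}\Phi(Y_i)\le\sum_{i=0}^nw_{n,i}\Phi(\mu_i)+\frac{24\theta L}{n+2}\qquad\text{for all }n\in I_p .
\end{equation}
By Lemma~\ref{lem:weights}, the blocks with $p<\theta J$ contain every $n\le2^J-2$. We require~\eqref{eq:mult} and the conclusion of Proposition~\ref{prop:slow} for these blocks and all $x$. This fails with probability at most $|\cX|\theta J(|\cX|+3)e^{-L}\le\delta/(4J^2)$.

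We argue by strong induction on $k$. If $U_k(x)\ge1/3$, then $4H\Phi(U_k(x))\ge2H$ and there is nothing to prove. This covers all unvisited pairs, and in particular $k=0$. So assume $U_k(x)<1/3$. Let $t_n<k\le t_{n+1}$ with $n\in I_p$, and put $v=n+2=N_k^+(x)\le2^J$ and $\mu=\sum_iw_{n,i}\mu_i$.

The induction hypothesis gives $|(V_{Q_{t_i}}-V^*)(s_{t_i+1})|\le4H\Phi(Y_i)$ for $i\le n$. Insert this in~\eqref{eq:error}, and use Lemma~\ref{lem:noise}, \eqref{eq:mult}, $\ell(v)\le L$ and concavity. Then
\begin{equation}\label{eq:onestep}
\frac{|Q_k(x)-Q^*(x)|}{4H}\le\frac{\sigma(x)}H\sqrt{\frac{\theta\ell(v)}v}+\frac{27\theta L}v+\gamma\Phi(\mu)\le\frac{g_k(x)}6+\Phi(\gamma\mu).
\end{equation}
In the last step we used $g_k(x)\le U_k(x)<1$, so that the second entry attains the minimum in~\eqref{eq:g}.

It remains to bound $\gamma\mu$. Let $\epsilon=1/(6H)$ and $u=\sum_iw_{n,i}U_{t_i}(x)$. Since $k\le t_{n_{p+1}}$, Proposition~\ref{prop:slow} and monotonicity give
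\[
U_{t_i}(x)\le(1-\epsilon)^{-(j+1)}U_k(x)\qquad\text{for }i\in I_{p-j}.
\]
By item 3) of Lemma~\ref{lem:weights}, the lag $j$ under the weights $w_{n,i}$ is stochastically dominated by the law with masses $2^{-j}$, $j\ge1$. Hence
\begin{equation}\label{eq:avg}
u\le U_k(x)\sum_{j\ge1}\frac{2^{-j}}{(1-\epsilon)^{j+1}}=\frac{U_k(x)}{(1-\epsilon)(1-2\epsilon)}\le\frac{U_k(x)}{1-3\epsilon}=\frac{U_k(x)}{\bar\gamma}.
\end{equation}
Next, \eqref{eq:U} gives $U_{t_i}(x)-\bar\gamma\mu_i=g_{t_i}(x)(1-\bar\gamma\mu_i)\ge g_k(x)(1-U_{t_i}(x))$. Averaging over $i$ yields $\bar\gamma\mu\le u-g_k(x)(1-u)$. By~\eqref{eq:avg}, $\bar\gamma u\le U_k(x)<1/3$, while $\bar\gamma\ge1/2$. Therefore
\[
\gamma\mu\le\bar\gamma^2\mu\le\bar\gamma u-g_k(x)(\bar\gamma-\bar\gamma u)\le U_k(x)-\frac{g_k(x)}6 .
\]
As $\Phi'\ge1$, the right side of~\eqref{eq:onestep} is at most $\Phi(U_k(x))$. This closes the induction.
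\end{proof}

To state the main result, define the smallest count and the discounted harmonic mean of the counts by
\[
\underline N_k=\min_yN_k^+(y),\qquad \frac1{\bar N_k(x)}=\max_\pi\sum_y\frac{\Omega^\pi(x,y)}{N_k^+(y)} .
\]
The maximum is over deterministic policies, and $\bar N_k(x)\ge\underline N_k$.

\begin{theorem}\label{thm:main}
Consider any finite MDP satisfying Assumption~\ref{as:bounded}, any fixed behavior policy and any initial distribution. Run~\eqref{eq:update} with the step-size~\eqref{eq:step}. Fix $\delta\in(0,1)$ and $m\ge1$, let $\ell$ be as in~\eqref{eq:ell}, and put
\[
L_k=\log\frac{16|\cX|^2\theta\lceil\log_2(k+m+4)\rceil^3}{\delta}.
\]
With probability at least $1-\delta$, the following hold for all $k\ge0$ and all $x\in\cX$:
\begin{align}
\|Q_k-Q^*\|_\infty&\le192\sqrt{\frac{H^3\theta\,\ell(\underline N_k)}{\underline N_k}}+\frac{1600H^2\theta L_k^2\log(6|\cS|\underline N_k)}{\underline N_k},\label{eq:main}\\
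|Q_k(x)-Q^*(x)|&\le192\sqrt{\frac{H^3\theta L_k}{\bar N_k(x)}}+\frac{1600H^2\theta L_k^2\log(6|\cS|\bar N_k(x))}{\bar N_k(x)} .\label{eq:local}
\end{align}
\end{theorem}

\begin{proof}
Assume~\eqref{eq:positive} first. The conclusions of Lemma~\ref{lem:noise} and of Proposition~\ref{prop:compare} for all admissible $J$ hold with probability at least $1-\delta/2-\sum_{J\ge3}\delta/(4J^2)\ge1-\delta$. Given $k$, take $J=\lceil\log_2(k+m+4)\rceil$, so that $L=L_k$. If $\pi$ is greedy for $U_k$, then $U_k\le g_k+\bar\gamma P^\pi U_k$. Hence
\[
|Q_k-Q^*|\le8HU_k\le16H^2\,\Omega^\pi g_k .
\]
For~\eqref{eq:main}, use $g_k(y)\le g(y,\underline N_k)$ and $\Omega^\pi\sigma\le2\sqrt H$, which follows from Lemma~\ref{lem:variance}.

For~\eqref{eq:local}, bound the first part of $g_k$ by using $\ell(N_k^+(y))\le L_k$ and the Cauchy--Schwarz inequality, which gives $\Omega^\pi(\sigma/\sqrt{N_k^+})(x)\le\sqrt{4H/\bar N_k(x)}$. For the second part, apply Jensen's inequality to $t\mapsto t\log(6|\cS|/t)$, which is concave and increasing on $(0,1]$.

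Now let $P$ and $\beta$ be arbitrary. For $\iota\in(0,1)$, the kernels $(1-\iota)P+\iota/|\cS|$ and $(1-\iota)\beta+\iota/|\cA|$ satisfy~\eqref{eq:positive}. Fix $T$, and let $\mathcal B$ be the finite set of paths $(x_0,\dots,x_T)$ on which \eqref{eq:main} or~\eqref{eq:local} fails for the original model at some $k\le T$. The iterates and counts are functions of the path alone, while $Q^*$ and $\bar N_k$ are continuous in $\iota$. Failure is a strict inequality, so for small $\iota$ every path in $\mathcal B$ also fails for the perturbed model. Thus $\mathcal B$ has perturbed probability at most $\delta$. Path probabilities are continuous in $\iota$, so $\PP(\mathcal B)\le\delta$. Letting $T\to\infty$ proves the theorem.
\end{proof}

\begin{remark}
With $\theta=\lceil3500H\kappa\rceil$, the right side of~\eqref{eq:main} is $\tilde{\mathcal O}(H^2/\sqrt{\underline N_k}+H^3/\underline N_k)$. The second term is at most the first when $\underline N_k\ge H^2$, and otherwise the trivial bound $2H$ applies. This gives the form stated in the introduction. The right side of~\eqref{eq:main} is known to the learner. If one stops when it first falls below $\varepsilon$, the probability of stopping with an error above $\varepsilon$ is at most $\delta$, whatever the chain.
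\end{remark}

\begin{remark}
Inequality~\eqref{eq:local} tolerates unexplored regions. Suppose every pair in $\cS_1\times\cA$ has been visited at least $n$ times and leaves $\cS_1$ with probability at most $\iota$. Then $1/\bar N_k(x)\le1/n+2H\iota$ for these pairs, even if nothing outside $\cS_1$ has been seen. This bound improves as $\iota\to0$, although the time needed to hit the remaining states diverges.
\end{remark}

The next result shows that three features of Theorem~\ref{thm:main} cannot be dropped. Its proof is in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Fix $\gamma\in(0,1)$.
\begin{enumerate}[1)]
\item For every $n$ there are an MDP, an initial table and a time-varying behavior policy such that, for any step-sizes, $\underline N_{2n}>n$ and $\|Q_{2n}-Q^*\|_\infty\ge\gamma H$.
\item Let $\alpha_k=\theta/(k+k_0)$ with fixed $0<\theta\le k_0$. There are two-state ergodic instances indexed by $n$ for which, with probability tending to one, some $k\le2n^4$ has $\underline N_k>n$ and $\|Q_k-Q^*\|_\infty\ge1-\theta/n$.
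\item Let $\alpha_k=\theta/(\theta+N_k(x_k))$ with $1\le\theta\le\frac1{24}\log S$. There are ergodic instances with $S+1$ states for which, with probability tending to one as $S\to\infty$, some $k\le S^5$ has $\underline N_k>S$ and $\|Q_k-Q^*\|_\infty\ge\gamma S^{-1/4}/(5\log S)$.
\end{enumerate}
\end{proposition}

\section{Finite time analysis under irreducibility}\label{sec:ergodic}

\subsection{Convergence rate and sample complexity}
Suppose now that $(x_k)$ is irreducible; it may be periodic. Let $d$ be its stationary distribution, and put
\[
d_{\min}=\min_xd(x),\qquad \thit=1+\max_{x,y}\E[\min\{t\ge0:x_t=x\}\,|\,x_0=y].
\]

\begin{lemma}\label{lem:cover}
Let $\delta'\in(0,1)$. With probability at least $1-\delta'$, we have $N_k(x)\ge d(x)k/4$ for all $x\in\cX$ and all $k\ge4\thit\log(2|\cX|/\delta')$.
\end{lemma}

\begin{proof}
Fix $x$, and apply Lemma~\ref{lem:kac} with $Z_t=\mathbf 1\{t\le\tau\}$ and $b=\thit$. Since the mean return time to $x$ is $1/d(x)$, the sequence
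\[
\exp\left(\frac{t_n+1}{2\thit}-\frac n{d(x)\thit}\right),\qquad n\ge0,
\]
is a supermartingale with initial mean at most $2$. By Ville's inequality and a union bound, with probability at least $1-\delta'$ we have $t_n+1\le2n/d(x)+2\thit\log(2|\cX|/\delta')$ for all $x$ and $n$. Take $n=N_k(x)$, for which $t_n\ge k$.
\end{proof}

\begin{theorem}\label{thm:ergodic}
Let the behavior chain be irreducible, and take $\theta=\lceil3500H\kappa\rceil$ in~\eqref{eq:step}.
\begin{enumerate}[1)]
\item For every $k\ge4/d_{\min}$,
\[
\E\|Q_k-Q^*\|_\infty\le\frac{CH^2\log(e|\cX|H)}{\sqrt{d_{\min}k}}+\frac{CH^3\log^4(e|\cX|Hk)}{d_{\min}k}+4H|\cX|e^{-k/(4\thit)} .
\]
\item Let $0<\varepsilon\le H$, $\delta\in(0,1/2)$ and $L_\varepsilon=\log(e|\cX|H^2/(\delta\varepsilon d_{\min}))$. With probability at least $1-2\delta$, we have $\|Q_k-Q^*\|_\infty\le\varepsilon$ simultaneously for all
\begin{equation}\label{eq:complexity}
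k\ge C\left(\frac{H^4\log(e|\cX|)\log(e|\cX|H/\delta)}{d_{\min}\varepsilon^2}+\frac{H^3L_\varepsilon^4}{d_{\min}\varepsilon}+\thit\log\frac{2|\cX|}\delta\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both terms in~\eqref{eq:main} are nonincreasing in $\underline N_k$. So whenever $\underline N_k\ge d_{\min}k/4\ge m$, inequality~\eqref{eq:main} implies
\begin{equation}\label{eq:plug}
\|Q_k-Q^*\|_\infty\le192\sqrt{\frac{H^3\theta\log(64|\cX|\theta/\delta)}m}+\frac{CH^2\theta\log^3(|\cX|\theta k/\delta)}{d_{\min}k}.
\end{equation}
For 1), take $m=d_{\min}k/4$. By Lemma~\ref{lem:cover}, the event $\{\underline N_k<m\}$ has probability at most $2|\cX|e^{-k/(4\thit)}$, and the error on it is at most $2H$. The algorithm does not depend on $\delta$. Hence, for every $\delta\in(0,1)$, the right side of~\eqref{eq:plug} bounds the $(1-\delta)$-quantile of $\|Q_k-Q^*\|_\infty\mathbf 1\{\underline N_k\ge m\}$. Integrating over $\delta$ gives the claim.

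For 2), take $m=384^2H^3\theta\log(64|\cX|\theta/\delta)/\varepsilon^2$ and $\delta'=\delta$. The first and third terms of~\eqref{eq:complexity} ensure $\underline N_k\ge d_{\min}k/4\ge m$ on the event of Lemma~\ref{lem:cover}. The first term of~\eqref{eq:plug} then equals $\varepsilon/2$. The second is at most $\varepsilon/2$ for all $k\ge CH^3L_\varepsilon^4/(d_{\min}\varepsilon)$.
\end{proof}

\subsection{Comparative analysis}
Item 1) of Theorem~\ref{thm:ergodic} is the counterpart of the main theorem of Lim and Lee~\cite{limlee}, with their iteration counter replaced by the visit counter. Relative to~\eqref{eq:LL}, the rate improves from $\sqrt{\log k/k}$ to $1/\sqrt k$, the power of $H$ from $4$ to $2$, and the power of $1/d_{\min}$ from $3$ to $1/2$. Temporal dependence appears only in an exponentially small term.

Peng~\cite{pengQ} assumes irreducibility, rewards in $[0,1]$, $Q_0=0$ and $\varepsilon\le1$. His guarantee holds at one prescribed time $T$ that satisfies
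\[
T\ge C\left(\frac{H^4\tilde L^2}{d_{\min}\varepsilon^2}+\mathfrak h_\star\tilde L\right),\qquad \tilde L=\log\frac{64|\cX|H(T+1)}{\delta\varepsilon d_{\min}} .
\]
Here $\mathfrak h_\star$ is the largest expected hitting time of the reversed chain. It is within a factor $2$ of $\thit-1$, since reversal preserves commute times. The first and third terms of~\eqref{eq:complexity} improve the logarithms in both of these terms. They also hold for any bounded initialization and at all later times, with one step-size for all $\varepsilon$ and $\delta$. The middle term of~\eqref{eq:complexity} has lower order in $H$ and $1/\varepsilon$. It can exceed Peng's bound only by logarithmic factors, and only when $H/\varepsilon$ is itself polylogarithmic.

The larger difference lies in Theorem~\ref{thm:main}. We know of no earlier bound for Q-learning that is expressed in the realized counts and holds for every behavior chain. We do not improve the exponent in $H^4$, which~\cite{litight} shows to be tight for the step-sizes studied there. Variance-reduced variants attain $H^3$ under mixing assumptions~\cite{liasync}.

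\section{Conclusion}
Under a fixed behavior policy, the accuracy of Q-learning with a visit-count step-size is controlled by how often the state-action pairs have been visited. No assumption on the behavior chain is needed, and the resulting bound can serve as a stopping rule. For irreducible chains it yields a $1/\sqrt k$ rate whose leading term is free of mixing and hitting times. It remains open whether a similar bound holds for slowly changing behavior policies, and whether variance reduction can lower $H^2/\sqrt N$ to $H^{3/2}/\sqrt N$ in the same generality.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:variance}}\label{app:variance}
Let $F=H-Q^*\ge0$. For $s'\sim P(\cdot|x)$, the variable $Y=(1-r(x,s'))+\gamma(H-V^*(s'))$ has mean $F(x)$ and variance $\sigma^2(x)$. Convexity of the square, with weights $1-\gamma$ and $\gamma$, gives
\[
Y^2\le H(1-r(x,s'))^2+\gamma(H-V^*(s'))^2\le4H+\bar\gamma F(s',\pi(s'))^2 .
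\]
Here we used $0\le H-V^*(s')\le F(s',\pi(s'))$. Taking expectations, $\sigma^2\le4H-(I-\bar\gamma P^\pi)F^2$. Multiplying by $\Omega^\pi$ gives $\Omega^\pi\sigma^2\le4H-(1-\bar\gamma)F^2\le4H$.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Since $\hat\alpha_0=1$, telescoping gives $\sum_{i\le n}w_{n,i}=1$ and $\sum_{i<l}w_{n,i}=\prod_{j=l}^n(1-\hat\alpha_j)$ for $l\le n$. Also $w_{n,i+1}/w_{n,i}=(\theta+i)/(i+1)\ge1$. This proves 1).

Because $\theta$ is an integer, $|I_p|=\lceil(n_p+1)/\theta\rceil$. Together with $1+1/\theta\ge2^{1/\theta}$, this gives 2).

For 3), note that
\[
1-\hat\alpha_{n_p+j}=\frac{n_p+j}{n_p+j+\theta}\le\frac{n_p+\theta j}{n_p+\theta(j+1)} .
\]
So the product of $1-\hat\alpha_l$ over a full block is at most $n_p/(n_p+\theta|I_p|)\le1/2$. The range $n_{p-j},\dots,n$ contains at least $j$ full blocks, and 3) follows.

For 4), take $c_n=\prod_{l=n+1}^{\bar n}(1+\theta/l)$. This product has at most $n_p/\theta$ factors, and each is at most $e^{\theta/(n_p+1)}$.\qed

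\subsection{Proofs of Lemmas~\ref{lem:martingale} and~\ref{lem:noise}}\label{app:noise}
Let $\bar n=n_{p+1}-1$. Since $w_{\bar n,i}/\hat\alpha_{\bar n}\in[0,1]$, Jensen's inequality shows that
\[
\exp\Big(\frac{\lambda}{\hat\alpha_{\bar n}}\sum_{i\le n}w_{\bar n,i}\eta_i\Big),\qquad n=-1,0,\dots,\bar n,
\]
is a supermartingale started at $1$. By Ville's inequality, all the partial sums $\sum_{i\le n}w_{\bar n,i}\eta_i$ are at most $\hat\alpha_{\bar n}u/\lambda$ with probability at least $1-e^{-u}$. Lemma~\ref{lem:martingale} follows from item 4) of Lemma~\ref{lem:weights} and $\hat\alpha_{\bar n}\le\theta/(n_{p+1}+1)$.

Lemma~\ref{lem:noise} is obtained by stitching the blocks together, as in~\cite{howard}. Let $v_p$ minimize $\ell$ over $\{n+2:n\in I_p\}$, and put
\[
c=\frac{3\theta\ell(v_p)}{n_{p+1}+1},\qquad \varsigma=\frac{\sigma^2(x)}{4H^2},\qquad \lambda=\min\{1,\sqrt{c/\varsigma}\},
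\]
with $\lambda=1$ if $\varsigma=0$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the variables $\eta_i=\pm\xi_i/(2H)-\lambda\varsigma$ satisfy the hypothesis of Lemma~\ref{lem:martingale}. Hence, with probability at least $1-2e^{-\ell(v_p)}$, for all $n\in I_p$,
\[
\Big|\sum_{i\le n}w_{n,i}\xi_i\Big|\le2H(\lambda\varsigma+c/\lambda)\le2\sigma(x)\sqrt c+4Hc .
\]
This implies the stated bound, because $c\le3\theta\ell(n+2)/(n+2)$.

It remains to sum the failure probabilities. We have $n_p+1\le v_p\le2(n_p+1)$. So the blocks with $\log(v_p/m)\in[j,j+1)$ have $n_p+1$ in an interval of ratio $2e<8$. By item 2) of Lemma~\ref{lem:weights}, there are at most $3\theta$ such blocks for each $j\in\mathbb Z$. Thus
\[
\sum_p(2+|\log(v_p/m)|)^{-2}\le6\theta\sum_{j\ge2}j^{-2}\le4\theta ,
\]
and $2|\cX|\sum_pe^{-\ell(v_p)}\le\delta/2$.\qed

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
Let $u=R(z,\cdot)$ and $\omega=\mathbf 1-\Lambda\mathbf 1\ge0$, and let $e_z$ be the unit row vector at $z$. Then $u\Lambda=u-e_z$, $\rho\Lambda=\rho-\mu$, and $\sum_su(s)\omega(s)=\sum_s\rho(s)\omega(s)=1$. Also $\mu(z)u\le\rho$, and hence $\mu(z)u\Lambda\le\rho\Lambda$. All terms below are therefore finite, with the convention that a term with zero coefficient vanishes.

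Write $D(u\|\rho)=\sum_su(s)\log(u(s)/\rho(s))$. The log-sum inequality gives
\[
D(u\|\rho)=\sum_{s'}\sum_su(s)\Lambda(s,s')\log\frac{u(s)}{\rho(s)}+\sum_su(s)\omega(s)\log\frac{u(s)}{\rho(s)}\ge D(u-e_z\|\rho-\mu).
\]
Rearranging, and applying the log-sum inequality once more at the state $z$,
\[
\sum_{s\ne z}u(s)\log\frac{\rho(s)}{\rho(s)-\mu(s)}\le u(z)\log\frac{u(z)}{\rho(z)}-(u(z)-1)\log\frac{u(z)-1}{\rho(z)-\mu(z)}\le\log\frac1{\mu(z)} .
\]
The left side is at least $\sum_{s\ne z}u(s)\mu(s)/\rho(s)$. The missing term $u(z)\mu(z)/\rho(z)$ is at most $1$.\qed

\subsection{Proof of Lemma~\ref{lem:kac}}\label{app:kac}
Put $R_t=\sum_{j\ge t}Z_j$, which is almost surely finite. For each integer $l\ge1$,
\[
R_t^l=\sum_{j\ge t}(R_j^l-R_{j+1}^l)\le l\sum_{j\ge t}Z_jR_j^{l-1}.
\]
Condition the $j$th term on $\cF_j$. By induction on $l$, this gives $\E[R_t^l|\cF_t]\le l!\,b^{l-1}\E[R_t|\cF_t]\le l!\,b^l$. Hence $\E e^{Z/(2b)}\le1+(\E Z/b)\sum_{l\ge1}2^{-l}$.\qed

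\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
1) Take one state, two actions $a$ and $b$ with rewards $0$ and $1$, and $Q_0=0$. Play $a$ for $n$ steps and then $b$ for $n$ steps. Then $Q_{2n}(a)=0$, whereas $Q^*(a)=\gamma H$.

In the other two examples there is one action, all rewards vanish, and $Q_0\equiv1$. Thus $Q^*=0$ and $Q_k\ge0$.

2) Let the chain start in state $1$ and switch between two states with probability $n^{-3}$ per step. Let $\tau$ be the first time it is in state $2$. With probability $1-\mathcal O(1/n)$, we have $n^2\le\tau\le n^4$ and the chain then stays in state $2$ for $n$ steps. At time $k=\tau+n$ both states have been visited at least $n$ times, and $Q_k(2)\ge\prod_{j=\tau}^{k-1}(1-\alpha_j)\ge1-\theta/n$.

3) Take a hub and $S$ leaves. From the hub the chain moves to a uniformly chosen leaf. From a leaf it returns to the hub with probability $S^{-3}$, and otherwise it stays. Start at the hub, and put $n=\lceil2S\log S\rceil$ and $j=\lceil\frac18S\log S\rceil$. Let $k$ be the time of the $n$th return to the hub. Each of the following events has probability tending to one.
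\begin{itemize}
\item Every leaf is entered before time $k$, and its first sojourn lasts at least $S$ steps. By union bounds, this fails with probability at most $2/S$.
\item We have $k\le S^5$. This follows from Markov's inequality and $\E k=n(1+S^3)$.
\item At least $S^{7/8}/2$ leaves are missed by the first $j$ departures from the hub. Their number has mean $S(1-1/S)^j\sim S^{7/8}$. Its variance is at most its mean, because the indicators are negatively correlated.
\end{itemize}
On these events $\underline N_k>S$. Moreover, at least $S^{7/8}/2$ updates of the hub, with indices $i\in[j,n-1]$, read a leaf that has never been updated. Each of them has target $\gamma$ and, for large $S$, weight
\[
w_{n-1,i}\ge\frac1n\exp\Big(-\theta\sum_{l=i+1}^{n-1}\frac1l\Big)\ge\frac1n\Big(\frac in\Big)^\theta\ge\frac{17^{-\theta}}n\ge\frac{S^{-1/8}}n .
\]
All other targets are nonnegative. Hence the hub entry of $Q_k$ is at least $\gamma S^{3/4}/(2n)\ge\gamma S^{-1/4}/(5\log S)$.\qed

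\end{document}
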